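# On Batch Teaching When Only Important Examples Count: A Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch teaching parameter $\mathrm{STD_{min}}$ is at most the VC-dimension (VCD). It models a learner who expects to see only examples that are "important" for the target. We ask whether the bound survives when shattering, too, is restricted to important examples, assuming that any two concepts disagree on some instance that is important for both. It does not, and we determine the loss up to a constant factor.

For all $1\le d\le n$, among classes over $n$ instances whose important examples have VC-dimension at most $d$, the largest value of $\mathrm{STD_{min}}$ is $\Theta(d\log(2n/d))$. The lower bound applies to every teacher, including one who uses coding tricks and unimportant examples. For the same classes, the worst-case complexity of collusion-free teaching is $\Theta(d\log^2(2n/d))$. Both lower bounds come from one elementary construction, which yields $n^{\Omega(\log n)}$ pairwise conflicting partial concepts of VC-dimension one.

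## 1 Introduction

In machine teaching, a helpful teacher selects a few labeled examples from which a learner must recover a target concept. A central question is how many examples are needed for a class of given VC-dimension. For teachers that are collusion-free in the sense of Goldman and Mathias [1996], the worst case is now known. The recursive teaching dimension (RTD) and the no-clash teaching dimension (NCTD) are at most quadratic in VCD [Hu et al., 2017, Kirkpatrick et al., 2019], and they can be quadratic [Chen et al., 2026, Hanneke and Shaeiri, 2026, Benevides et al., 2026].

Mansouri et al. [2022] obtained a linear bound by giving up collusion-freeness. Their teacher starts with all examples for each concept and discards examples in stages. Those that remain can be viewed as the important ones, and the learner may reject a concept for which a given example is not important. The resulting parameter satisfies $\mathrm{STD_{min}}\le\mathrm{VCD}$. Since it is also domain-monotonic, VCD can be measured on any sub-domain on which the concepts remain distinct.

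This bound charges for examples that the model itself disregards. After the first stage, each concept has its own set of important instances, and its labels elsewhere play no further role. This suggests letting the sub-domain depend on the concept, and counting a labeling toward shattering only if it consists of important examples for one concept. We call the resulting parameter IVCD. It is at most VCD and satisfies both monotonicity postulates of Mansouri et al. The problem we study is whether IVCD can replace VCD in their theorem.

Our main result is that no function of IVCD alone bounds the complexity of any batch teaching model. For all $1\le d\le n$, we construct a class over $n$ instances with $\mathrm{IVCD}\le d$ on which every teacher needs $\Omega(d\log(2n/d))$ examples. We also show that $\mathrm{STD_{min}}$ is never larger than this order. On the same class, collusion-free teachers need $\Omega(d\log^2(2n/d))$ examples, which is again the worst case. The class is simply a powerset with replicated instances, and the work lies in choosing the important examples.

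The closest earlier results concern partial concept classes. Alon et al. [2021] showed that a partial class of VC-dimension $d$ can be disambiguated, that is, completed, with $n^{O(d\log n)}$ total concepts. Using graphs of Balodis et al. [2021], they also showed that $n^{(\log n)^{1-o(1)}}$ concepts can be necessary for $d=1$. Pabbaraju [2026] made the underlying graph bound optimal, and Aiyer et al. [2026] obtained related bounds for $\ell_\infty$ covering numbers.

The disambiguation lower bounds concern the *chromatic number* of the graph of conflicts between partial concepts, whereas our problem requires a large *clique*. In the classes of Alon et al., two concepts conflict on at most one instance, so cliques have size at most $n+1$ by the theorem of Graham and Pollak [1971]. Our cliques have size $n^{\Omega(\log n)}$. This also shows that the exponent in the packing lemma of Alon et al. [1997] has the right order already for three-valued functions of dimension one.

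We borrow two ideas. The upper bound counts shattered sets as Alon et al. [2021] do. The lower bound lets two blocks of coordinates compare waiting times, a device that we recall from the unambiguous DNFs of Pabbaraju [2026]. That preprint and the one by Aiyer et al. are cited from memory, and no proof below depends on them. Two short proofs are deferred to the appendix.

## 2 Preliminaries

A concept class $\mathcal C$ is a non-empty set of functions from a finite domain $X$ to $\{0,1\}$, and $n=|X|$. A *sample set* for $C\in\mathcal C$ is a set of examples $(x,C(x))$. It is a *teaching set* if it is a sample set for no other concept in $\mathcal C$. A *teacher* $T$ assigns to each concept a sample set for it, and $\mathrm{ord}(T)=\max_C|T(C)|$. A set $X'\subseteq X$ *preserves* $\mathcal C$ if distinct concepts have distinct restrictions to $X'$. The restricted class is written $\mathcal C{\downarrow}_{X'}$.

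Logarithms have base 2. We write $[m]=\{1,\dots,m\}$ and $\Phi_d(n)=\sum_{i\le d}\binom ni$. Recall that $2^d\le\Phi_d(n)\le(en/d)^d$ for $1\le d\le n$.

**Definition 1 (Zilles et al. [2011], Doliwa et al. [2014], Kirkpatrick et al. [2019])** *$\mathrm{RTD}(\mathcal C)$ is the least $k$ such that every non-empty subclass has a member with a teaching set of size at most $k$ with respect to that subclass. $\mathrm{NCTD}(\mathcal C)$ is the least order of a teacher $T$ such that no two distinct concepts $C,C'$ are both consistent with $T(C)\cup T(C')$.*

NCTD is the optimal complexity of collusion-free teaching, and $\mathrm{NCTD}(\mathcal C)\le\mathrm{RTD}(\mathcal C)\le\log|\mathcal C|$ [Kirkpatrick et al., 2019, Doliwa et al., 2014].

**Definition 2 (Mansouri et al. [2022])** *A subset teaching sequence for $\mathcal C$ is a sequence $T_0,T_1,\dots$ of teachers in which $T_0(C)$ consists of all examples for $C$, and*

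$$T_{j+1}(C)\subseteq T_j(C),\qquad T_{j+1}(C)\not\subseteq T_j(C')$$

*for all $j$, all $C$, and all $C'\ne C$. Such a sequence is eventually constant. $\mathrm{STD_{min}}(\mathcal C)$ is the least possible order of its final teacher.*

A teacher from whose samples the target can be recovered must be injective. The least order of an injective teacher is the saturating matching number $\mathrm{SMN}(\mathcal C)$ (see Simon and Telle [2025]). It lower-bounds the complexity of every batch model, and in particular $\mathrm{STD_{min}}$. There are at most $2^k\Phi_k(n)$ sample sets of size at most $k$. Hence, if $1\le k\le n$ and $\mathrm{SMN}(\mathcal C)\le k$, then

$$\log|\mathcal C|\le k\log(2en/k).\tag{1}$$

## 3 The VC-Dimension of Important Examples

Mansouri et al. use importance as an informal notion. We formalize it as a concept-dependent version of a preserving sub-domain.

**Definition 3** *An importance map for $\mathcal C$ is a teacher $I$ such that, for any distinct $C,C'\in\mathcal C$, there are $x\in X$ and $b\in\{0,1\}$ with $(x,b)\in I(C)$ and $(x,1-b)\in I(C')$. The examples in $I(C)$, and their instances, are called important for $C$.*

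**Definition 4** *A labeling of $Y\subseteq X$ is important if, viewed as a set of examples, it is contained in $I(C)$ for some $C$. The map $I$ shatters $Y$ if all labelings of $Y$ are important. We write $\mathrm{VCD}(I)$ for the largest size of a shattered set, and define*

$$\mathrm{IVCD}(\mathcal C)=\min\{\mathrm{VCD}(I)\mid I\text{ is an importance map for }\mathcal C\}.$$

Requiring only that each $I(C)$ be a teaching set would make our question trivial. In the class of all $\lfloor n/2\rfloor$-element subsets of $X$, the positive examples form teaching sets and shatter no instance, yet $\mathrm{SMN}=\Omega(n)$ by (1).

**Proposition 5** *If $\mathcal C'\subseteq\mathcal C$, then $\mathrm{IVCD}(\mathcal C')\le\mathrm{IVCD}(\mathcal C)$. If $X'$ preserves $\mathcal C$, then*

$$\mathrm{IVCD}(\mathcal C)\le\mathrm{IVCD}(\mathcal C{\downarrow}_{X'})\le\mathrm{VCD}(\mathcal C{\downarrow}_{X'}).$$

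**Proof.** An importance map restricts to one for each subclass, and the restriction shatters no new sets. An importance map for $\mathcal C{\downarrow}_{X'}$ is also one for $\mathcal C$. For the last inequality, declare all examples over $X'$ important. $\square$

We first show that IVCD bounds $\mathrm{STD_{min}}$ up to a logarithmic factor. The second half of the proof adapts the argument by which Mansouri et al. turn a recursive teaching plan into a subset teaching sequence.

**Theorem 6** *If $\mathcal C$ is a class over $n$ instances with $\mathrm{IVCD}(\mathcal C)\le d$, then $\mathrm{STD_{min}}(\mathcal C)\le\lfloor\log\Phi_d(n)\rfloor$.*

**Proof.** Fix an importance map $I$ with $\mathrm{VCD}(I)\le d$, and let $k=\lfloor\log\Phi_d(n)\rfloor$. For a non-empty subclass $\mathcal D$, let $\mathrm{sh}(\mathcal D)$ be the number of sets shattered by the restriction of $I$ to $\mathcal D$. Then $1\le\mathrm{sh}(\mathcal D)\le\Phi_d(n)$.

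Suppose $|\mathcal D|\ge2$. By Definition 3, there is an instance $x$ for which both classes $\mathcal D_b=\{C\in\mathcal D\mid(x,b)\in I(C)\}$ are non-empty. A set $Y$ shattered on $\mathcal D_0$ or $\mathcal D_1$ omits $x$ and is shattered on $\mathcal D$. If $Y$ is shattered on both, then $Y\cup\{x\}$ is also shattered on $\mathcal D$. Thus

$$\mathrm{sh}(\mathcal D_0)+\mathrm{sh}(\mathcal D_1)\le\mathrm{sh}(\mathcal D).$$

Pass to the side with the smaller count and repeat. After at most $k$ steps, a single concept remains. It is the only concept in $\mathcal D$ for which all the selected examples are important.

Apply this to $\mathcal C$, remove the concept found, and continue with the rest. We obtain an enumeration $C_1,\dots,C_N$ of $\mathcal C$ and sets $S_i\subseteq I(C_i)$ with $|S_i|\le k$ and

$$S_i\not\subseteq I(C_l)\quad\text{for all }l>i.\tag{2}$$

Enlarge each $S_i$ within $I(C_i)$ until $|S_i|=k$ or $S_i=I(C_i)$. This preserves (2).

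For $j\ge1$, define $T_j(C_i)=S_i$ if $i<j$, and $T_j(C_i)=I(C_i)$ otherwise. These sets decrease with $j$, and the final order is at most $k$. It remains to check that $T_{j+1}(C_i)\not\subseteq T_j(C_l)$ for all $j\ge0$ and $l\ne i$.

If $T_{j+1}(C_i)=I(C_i)$, this holds because $I(C_i)$ is inconsistent with $C_l$. Otherwise $i\le j$, and $T_{j+1}(C_i)=S_i$ has size $k$. There are two cases.

- If $l>i$, then $T_j(C_l)\subseteq I(C_l)$, and (2) applies.
- If $l<i$, then $T_j(C_l)=S_l$ has size at most $k$. A containment would give $S_l=S_i\subseteq I(C_i)$, contradicting (2). $\square$

## 4 A Class with Few Important Labelings

A *replicated powerset with $M$ coordinates* has one concept $C_v$ for each $v\in\{0,1\}^M$. Its domain is partitioned into $M$ non-empty sets, the *copies* of the respective coordinates. The concept $C_v$ labels every copy of a coordinate with the value of $v$ at that coordinate. Mansouri et al. used such a class, with $2^M$ copies per coordinate, to illustrate ambiguity. We show that $2^{O(\sqrt M)}$ copies already make IVCD equal to one. These are too few to allow short teaching samples.

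We need linear forms that detect every non-zero vector after a short total wait.

**Lemma 7** *For every $m\ge1$ there are linear forms $h_{j,k}:\mathbb F_2^m\to\mathbb F_2$, for $j\in[m]$ and $k\ge1$, with the following property. For every $\delta\ne0$, the waiting times*

$$r_j(\delta)=\min\{k\mid h_{j,k}(\delta)=1\}$$

*are finite and satisfy $\sum_{j\in[m]}r_j(\delta)\le5m$.*

Random forms have this property, as shown in Appendix A.

**Theorem 8** *Let $d,m\ge1$. Let $\mathcal C$ be a replicated powerset with $dm^2$ coordinates, each having at least $2^{12m}$ copies. Then $\mathcal C$ has an importance map under which every set of instances has at most $2^d$ important labelings. In particular, $\mathrm{IVCD}(\mathcal C)\le d$.*

We divide the coordinates into blocks. Each important example reveals one block completely, together with a few parities of every other block. For two examples that belong to different blocks, the one with the longer waiting time reveals a parity that determines the label of the other.

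**Proof.** First let $d=1$. Write $v=(v_1,\dots,v_m)$ with blocks $v_s\in\mathbb F_2^m$, so that coordinates are pairs $(s,i)\in[m]^2$. Fix forms as in Lemma 7.

*Views.* For $s\in[m]$ and $\delta\in\mathbb F_2^m\setminus\{0\}$, define

$$\pi_{s,\delta}(v)=\Bigl(v_s\;;\ \bigl(h_{s,k}(v_j)\bigr)_{j\ne s,\ 1\le k\le r_j(\delta)}\Bigr).$$

This view consists of the block $v_s$ and at most $5m$ further bits. Let $i(\delta)$ be the first position at which $\delta$ has a 1.

*Tests.* A *test* is a tuple $z=(s,\delta,p_0,p_1)$, where $p_0,p_1$ are values of $\pi_{s,\delta}$ whose first components $a_0,a_1\in\mathbb F_2^m$ satisfy

$$a_0+a_1=\delta\qquad\text{and}\qquad a_b\text{ has bit }b\text{ at position }i(\delta),\quad b\in\{0,1\}.$$

For fixed $s$, there are at most $2^{2m}$ choices of $(a_0,a_1)$. They determine $\delta$ and leave at most $2^{10m}$ choices for the other bits of $p_0,p_1$. So there are at most $2^{12m}$ tests for each $s$. We can therefore identify each test $z$ with its own copy of the coordinate $(s,i(\delta))$.

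*The importance map.* Declare $z$ important for $C_v$ exactly when $\pi_{s,\delta}(v)\in\{p_0,p_1\}$. Copies that are not identified with a test are important for no concept. Whenever $z$ is important for $C_v$, we have

$$C_v(z)=b\iff v_s=a_b\iff\pi_{s,\delta}(v)=p_b.\tag{3}$$

To verify Definition 3, let $v\ne w$. Choose $s$ with $v_s\ne w_s$, and put $\delta=v_s+w_s$. After exchanging $v$ and $w$ if necessary, $v_s$ has bit 0 at position $i(\delta)$. Then $(s,\delta,\pi_{s,\delta}(v),\pi_{s,\delta}(w))$ is a test. It is important for both $C_v$ and $C_w$, and they label it differently.

*Two tests have at most two important labelings.* Let $z=(s,\delta,p_0,p_1)$ and $z'=(s',\delta',p'_0,p'_1)$ be tests, and let $a'_0,a'_1$ be the first components of $p'_0,p'_1$. Consider only concepts $C_v$ for which both tests are important. We show that one of the two labels is a function of the other.

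If $s=s'$, then by (3) the label of $z$ determines $v_s$, which determines the label of $z'$.

If $s\ne s'$, we may assume by symmetry that

$$r_{s'}(\delta)\ \ge\ r_s(\delta')=:k.$$

The view $\pi_{s,\delta}(v)$ then includes the bit $h_{s,k}(v_{s'})$. By (3), the label of $z$ determines this bit. On the other hand, the definition of $r_s(\delta')$ gives

$$h_{s,k}(a'_0)+h_{s,k}(a'_1)=h_{s,k}(\delta')=1.$$

Since $v_{s'}\in\{a'_0,a'_1\}$, the bit $h_{s,k}(v_{s'})$ determines $v_{s'}$, and hence the label of $z'$.

*Larger sets.* Suppose that a set $Y$ has three distinct important labelings. Then $Y$ consists of tests. Choose a test in $Y$ on which the three labelings do not all agree, and a second test that separates the two labelings agreeing on the first. This pair has three important labelings, a contradiction. This completes the case $d=1$.

For general $d$, divide the coordinates into $d$ groups of size $m^2$. Apply the construction to each group, and let $I(C_v)$ be the union of the $d$ resulting sets. Distinct concepts differ in some group, so $I$ is an importance map. An important labeling of $Y$ restricts to an important labeling within each group. Hence there are at most $2^d$ of them. $\square$

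The construction extends to arbitrary classes, as shown in Appendix B.

**Corollary 9** *Let $\mathcal C$ be any class with $|\mathcal C|\ge2$. After each instance is replaced by $2^{O(\sqrt{\log|\mathcal C|})}$ copies, the class has $\mathrm{IVCD}=1$.*

## 5 Relationship of IVCD to Teaching Complexity

We can now determine the worst case for all $d$ and $n$.

**Theorem 10** *Let $1\le d\le n$ and $\lambda=\log(2n/d)$.*

*(i) Every class $\mathcal C$ over $n$ instances with $\mathrm{IVCD}(\mathcal C)\le d$ satisfies*

$$\mathrm{STD_{min}}(\mathcal C)\le\tfrac32\,d\lambda\qquad\text{and}\qquad\log|\mathcal C|\le4d\lambda^2.$$

*In particular, its VCD, RTD, and NCTD are at most $4d\lambda^2$.*

*(ii) There is a class $\mathcal C$ over $n$ instances with $\mathrm{IVCD}(\mathcal C)\le d$ such that*

$$\mathrm{STD_{min}}(\mathcal C)\ge\mathrm{SMN}(\mathcal C)\ge\frac{d\lambda}{1160}\qquad\text{and}\qquad M:=\log|\mathcal C|\ge\frac{d\lambda^2}{841}.$$

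*This class has $\mathrm{RTD}(\mathcal C)=M$ and $\mathrm{NCTD}(\mathcal C)\ge M/2$. Moreover, $\mathrm{VCD}(\mathcal C{\downarrow}_{X'})=M$ for every preserving set $X'$.*

**Proof.** (i) Let $k=\lfloor\log\Phi_d(n)\rfloor$, so that $d\le k\le n$. Since $\lambda\ge1$, Theorem 6 gives

$$\mathrm{STD_{min}}(\mathcal C)\le k\le d\log(en/d)\le\tfrac32d\lambda.$$

By (1), we obtain $\log|\mathcal C|\le k\log(2en/d)\le\frac52k\lambda\le4d\lambda^2$.

(ii) Put $m=\max\{1,\lfloor\frac1{14}\log(n/d)\rfloor\}$ and $M=dm^2$. Then

$$\lambda<14(m+1)+1\le29m,\tag{4}$$

which gives $M\ge d\lambda^2/841$.

If $m=1$, let $\mathcal C$ be any replicated powerset with $d$ coordinates over $n$ instances. It has $\mathrm{IVCD}\le\mathrm{VCD}=d$. If $m\ge2$, then $n\ge d\,2^{14m}\ge M\,2^{12m}$. We can then choose a replicated powerset over $n$ instances with $M$ coordinates and at least $2^{12m}$ copies of each. Theorem 8 gives $\mathrm{IVCD}\le d$.

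Let $k=\mathrm{SMN}(\mathcal C)\ge1$, and suppose that $k\le dm/40$. The function $t\mapsto t\log(2en/t)$ is increasing on $(0,2n]$, and $dm/40\le n$. By (1) and (4),

$$M\le\frac{dm}{40}\log\frac{80en}{dm}\le\frac{dm}{40}(7+\lambda)\le\frac{36}{40}\,dm^2<M,$$

a contradiction. Hence $k>dm/40\ge d\lambda/1160$.

Two concepts that differ in one coordinate are distinguished only by copies of that coordinate. Every teaching set and every preserving set therefore includes a copy of each coordinate. This proves the claims about RTD and VCD.

For NCTD we use the edge count of Kirkpatrick et al. [2019]. There are $M2^{M-1}$ pairs of concepts differing in exactly one coordinate. For each pair, a non-clashing teacher must use a copy of that coordinate for one of the two concepts. An example in $T(C)$ serves only one such pair containing $C$. The average sample size is therefore at least $M/2$. $\square$

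For $d=1$, every teacher for this class needs $\Omega(\log n)$ examples, although no set of instances has more than two important labelings. The class also shows what is gained by counting only important examples. Theorem 6 gives the correct order $d\lambda$ of its $\mathrm{STD_{min}}$, whereas the bounds by RTD and VCD have order $d\lambda^2$ on every preserving sub-domain.

## 6 A Note on Partial Concepts

A *partial concept* is a function $X\to\{0,1,*\}$. Two partial concepts *conflict* if one takes the value 0 where the other takes the value 1. A partial class shatters $Y$ if its restrictions to $Y$ include all of $\{0,1\}^Y$. Our results give the following analogue of the Sauer–Shelah lemma.

**Corollary 11** *For $1\le d\le n$, the largest family of pairwise conflicting partial concepts over $n$ instances with VC-dimension at most $d$ has size $2^{\Theta(d\log^2(2n/d))}$.*

**Proof.** Complete the members of such a family arbitrarily. The completions are distinct, and the original defined parts form an importance map of VC-dimension at most $d$. Theorem 10(i) gives the upper bound. For the lower bound, take the class in Theorem 10(ii) and replace all unimportant labels by $*$. $\square$

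Encode $0,*,1$ by the integers $1,2,3$. Then conflict means $\ell_\infty$-distance 2, and shattering becomes strong shattering in the sense of Alon et al. [1997]. For three values, their packing lemma bounds the size of a 2-separated family of strong dimension $d$ by $n^{O(d\log n)}$. By Corollary 11, this exponent is optimal up to a constant factor whenever $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. This statement concerns packing and shattering at the same scale. It does not address bounds in terms of the dimension at a finer scale.

## 7 Conclusions

The bound $\mathrm{STD_{min}}\le\mathrm{VCD}$ holds on any preserving sub-domain common to all concepts. If each concept may keep its own important instances, the bound acquires a factor of order $\log(2n/d)$. No batch teaching model can avoid this factor, and collusion-free models incur it twice in the worst case. Table 1 summarizes the results.

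| Parameter | Worst case over $n$ instances when $\mathrm{IVCD}\le d$ |
|---|---|
| SMN (arbitrary injective teachers) | $\Theta(d\log(2n/d))$ |
| $\mathrm{STD_{min}}$ | $\Theta(d\log(2n/d))$ |
| NCTD, RTD | $\Theta(d\log^2(2n/d))$ |
| VCD, logarithm of the class size | $\Theta(d\log^2(2n/d))$ |

Table 1: Bounds for all $1\le d\le n$. For each $d$ and $n$, one class attains all the lower bounds.

We have not optimized the constants. We also leave open whether the domain size in the bound $\mathrm{STD_{min}}=O(d\log(2n/d))$ can be replaced by the largest number of important examples of a single concept.

## A Proof of Lemma 7

Choose all forms independently and uniformly at random, and fix $\delta\ne0$. The values $h_{j,k}(\delta)$ are independent fair bits. Hence $\sum_jr_j(\delta)$ has the distribution of the number of fair coin tosses needed to obtain $m$ heads.

The sum therefore exceeds $5m$ with the probability that $5m$ tosses give fewer than $m$ heads. By Hoeffding's inequality, this probability is at most

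$$\exp\Bigl(-\frac{2(3m/2)^2}{5m}\Bigr)=e^{-0.9m}<2^{-m}.$$

A union bound over the $2^m-1$ non-zero vectors shows that some choice of forms works for all of them. $\square$

## B Proof of Corollary 9

Let $m=\lceil\sqrt{\log|\mathcal C|}\,\rceil$, and fix an injection $\varphi:\mathcal C\to(\mathbb F_2^m)^m$. Let $Z$ be the set of tests from the case $d=1$ of Theorem 8, so that $|Z|\le m2^{12m}$. Replace each instance $x$ by the copies $(x,z,c)$ with $z\in Z$ and $c\in\{0,1\}$. Declare $(x,z,c)$ important for $D\in\mathcal C$ when $z$ is important for $C_{\varphi(D)}$ and

$$D(x)=C_{\varphi(D)}(z)+c\pmod2.$$

Given $D\ne D'$, choose $x$ with $D(x)\ne D'(x)$. Choose a test $z$ that is important for both $C_{\varphi(D)}$ and $C_{\varphi(D')}$ and that they label differently. The same value of $c$ then satisfies the displayed equation for $D$ and $D'$. We have thus defined an importance map, and it shatters a single instance.

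The important labels of two copies $(x,z,c)$ and $(x',z',c')$ are determined by the important labels of $z$ and $z'$. These take at most two joint values, both when $z=z'$ and, by Theorem 8, when $z\ne z'$. So no pair is shattered. Since every importance map for two or more concepts shatters some instance, $\mathrm{IVCD}=1$. $\square$
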